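\documentclass[twocolumn,aps]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\RR}{\mathbb{R}}
\newcommand*{\ones}{\mathbf{1}}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{Mutually Unbiased Bases Give the Smallest Confidence Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Confidence polytopes are error bars for Quantum State Tomography that are assembled from one Clopper-Pearson bound per measurement outcome. Their size depends on the measurements in a way that the Fisher information does not capture. We ask which measurements make them smallest, allowing any number of POVMs with any number of outcomes, any allocation of the samples, and any division of the error probability among the facets. For large samples and confidence levels of at least $1-e^{-5}$, we prove an explicit lower bound on the worst-case volume. It is attained precisely by complete sets of mutually unbiased bases. If only one POVM may be used, the corresponding bound is attained precisely by symmetric informationally complete POVMs. The proofs rest on a volume inequality for polytopes with arbitrarily many facets that is sharp for products of regular simplices.
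\end{abstract}

\maketitle

\section{Introduction}

An experiment in \emph{Quantum State Tomography (QST)} yields finitely many measurement outcomes and therefore locates the state only approximately. A \emph{confidence region} makes this uncertainty precise. It is a set of states, computed from the data, that contains the true state with a prescribed probability, whichever state was prepared. Several constructions of such regions are known~\cite{ChristandlRenner,Blume,WSR,Guta,deGois}.

One of the simplest is the \emph{confidence polytope} of Wang, Scholz \& Renner~\cite{WSR}. Every measurement outcome contributes a half-space, obtained from a Clopper-Pearson upper bound on its probability, and the half-spaces are intersected. The authors illustrate the construction with a \emph{Symmetric Informationally Complete (SIC)} measurement~\cite{Renes} and with \emph{Mutually Unbiased Bases (MUB)}, and they show how an elongated polytope can be trimmed by further measurements. Later work compares the polytopes numerically to other regions~\cite{Almeida}. The following question, however, does not seem to have been raised: \emph{among all possible measurements, which ones give the smallest polytope?}

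For point estimators the analogous question has a long history. Wootters \& Fields~\cite{WoottersFields} showed that, among collections of $d+1$ bases in dimension $d$, MUB minimise the volume of the Gaussian uncertainty ellipsoid. Petz \& Ruppert~\cite{PetzRuppert} obtained a similar result for SIC measurements among those with $d^2$ outcomes. Once the number of outcomes is left free, such criteria cease to single out either. All weighted $2$-designs are optimal for linear tomography~\cite{Scott,RoyScott}, and with better estimators overcomplete measurements can outperform minimal ones~\cite{Zhu}.

These results concern covariance matrices, and a covariance matrix does not determine the volume of a polytope. Additional outcomes cut off corners, but they also spread the data more thinly, which moves every facet outwards. The two effects are closely balanced, as we shall see. To decide between them, one needs a sharp lower bound on the volume of a polytope with arbitrarily many facets.

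We prove such a bound and use it to answer the question in the limit of large samples. Complete sets of MUB, whenever they exist, are the only optimal choice. If all data must come from a single measurement, SIC measurements take their place.

Section~\ref{sec_size} defines the size of a confidence polytope, and Section~\ref{sec_optimal} states the two optimality theorems. The underlying volume inequality is presented in Section~\ref{sec_volume}. Section~\ref{sec_bayes} compares the best polytopes to credibility regions, and Section~\ref{sec_discussion} discusses the scope of the results. All proofs are in the appendices.

\section{The Size of a Confidence Polytope}\label{sec_size}

Let $\cS(\cH_d)$ be the set of density operators in dimension $d\geq2$, and put $D=d^2-1$. Volumes refer to the Hilbert-Schmidt metric, and logarithms are natural.

A \emph{scheme} with confidence level $1-\eps$ consists of three ingredients. The first is a finite list of Positive-Operator Valued Measures (POVMs) $\{E_j\}_{j\in J_\ell}$, which we call \emph{settings}. The index sets $J_\ell$ partition $\{1,\dots,k\}$, and no $E_j$ equals $0$ or the identity $I$. The second is a list of fractions $\nu_\ell>0$ with $\sum_\ell\nu_\ell=1$. Out of $n$ copies of the state, $n_\ell=\nu_\ell n+O(1)$ are measured with setting~$\ell$. The third is a division of the error probability into parts $\eps_j>0$ with $\sum_j\eps_j=\eps$.

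For $j\in J_\ell$, let $f_j$ be the relative frequency of outcome $j$ among the $n_\ell$ measurements, and let $\delta_j>0$ solve
\begin{align*}
n_\ell\,\kl(f_j\|f_j+\delta_j)=\log(1/\eps_j) \ ,
\end{align*}
where $\kl$ is the binary relative entropy. (If $f_j=1$ we set $\delta_j=0$.) By Theorem~1 and Lemma~1 of~\cite{WSR},
\begin{align*}
\Gamma(\mathbf f)=\bigl\{\sigma\in\cS(\cH_d):\ \tr(E_j\sigma)\leq f_j+\delta_j \text{ for all } j\bigr\}
\end{align*}
is a confidence region with confidence level $1-\eps$.

A scheme has to be chosen before the data are known, so we assess it by the volume that it guarantees. Since the margins $\delta_j$ are of order $n^{-1/2}$, we define the \emph{size} of a scheme as
\begin{align}\label{eq_V}
V=\liminf_{n\to\infty}\; n^{D/2}\max_{\mathbf f}\,\vol\Gamma(\mathbf f) \ .
\end{align}
The number of copies needed to guarantee a given small volume is thus governed by $V^{2/D}$.

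\section{Optimal Measurements}\label{sec_optimal}

A \emph{complete set of MUB} consists of $d+1$ orthonormal bases such that $|\langle\phi|\psi\rangle|^2=1/d$ for vectors from different bases. Such sets exist whenever $d$ is a prime power~\cite{WoottersFields}, and hence for any number of qubits. For integers $q\geq2$ we write
\begin{align*}
v_q=\frac{q^{\,q-1/2}}{(q-1)!} \ ,
\end{align*}
which is the volume of the regular simplex $\{s\in\RR_{\geq0}^q:\sum_is_i=q\}$.

\begin{theorem}\label{thm_mub}
Let $\eps\leq e^{-5}$. Every scheme with confidence level $1-\eps$ satisfies
\begin{align*}
V\geq V_{\mathrm{MUB}}:=v_d^{\,d+1}\Bigl(\frac{2D}{d^2}\log\frac{d(d+1)}{\eps}\Bigr)^{D/2} \ .
\end{align*}
Equality holds if and only if the settings form a complete set of MUB, all $\nu_\ell$ are equal, and all $\eps_j$ are equal.
\end{theorem}

\begin{proof} See Appendix~\ref{appC}. \end{proof}

The condition on $\eps$ covers the confidence level $0.999$ used in~\cite{WSR}. Nothing is assumed about the number of settings, the number of outcomes, or the ranks of the POVM elements.

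In some experiments only one POVM is available. This includes the case where the measurement is drawn at random in every round and the outcomes are pooled, as suggested in~\cite{WSR} as a protection against drift. Recall that a \emph{SIC POVM} has $d^2$ elements $|\psi_j\rangle\langle\psi_j|/d$, with unit vectors satisfying $|\langle\psi_i|\psi_j\rangle|^2=1/(d+1)$ for $i\neq j$.

\begin{theorem}\label{thm_sic}
Let $\eps\leq e^{-2}$. Every scheme with a single setting and confidence level $1-\eps$ satisfies
\begin{align*}
V\geq V_{\mathrm{SIC}}:=v_{d^2}\Bigl(\frac{2D(d+1)}{d^3}\log\frac{d^2}{\eps}\Bigr)^{D/2} \ .
\end{align*}
Equality holds if and only if the setting is a SIC POVM and all $\eps_j$ are equal.
\end{theorem}

\begin{proof} See Appendix~\ref{appC}. \end{proof}

Table~\ref{tab_copies} compares the two optima. A SIC POVM has the more economical shape and divides $\eps$ among fewer facets. It nevertheless loses to MUB, because of the factor $1-p$ in the binomial variance. This factor is $1-1/d$ for a basis, but $1-1/d^2$ for a SIC POVM. Merging the bases into one POVM gives up this advantage and reverses the ranking.

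\begin{table}[t]
\begin{center}
\begin{tabular}{l|c|c|c|c}
 & $d=2$ & $d=3$ & $d=4$ & $d=8$\\ \hline
MUB, separate settings & $1$ & $1$ & $1$ & $1$\\ \hline
SIC POVM & $1.38$ & $1.25$ & $1.19$ & $1.09$\\ \hline
MUB, merged into one POVM & $1.67$ & $1.38$ & $1.27$ & $1.13$
\end{tabular}
\caption{{\bf Copies needed for a polytope of given volume.} The entries are $(V/V_{\mathrm{MUB}})^{2/D}$ for $\eps=0.001$, divided equally among the facets. The first row is optimal among all schemes, and the second among all single POVMs.}\label{tab_copies}
\end{center}
\end{table}

\section{A Volume Inequality for Polytopes}\label{sec_volume}

After rescaling by $\sqrt n$, a confidence polytope around the maximally mixed state takes the form
\begin{align*}
P=\{x\in\RR^m:\ a_j\cdot x\leq1 \text{ for } j=1,\dots,k\} \ ,
\end{align*}
with $m=D$. In this section the $a_j$ may be any vectors that span $\RR^m$. We associate to them the matrix and the \emph{leverages}
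\begin{align*}
H=\sum_ja_ja_j^{\mathsf T} \ , \qquad h_j=a_j\cdot H^{-1}a_j \ .
\end{align*}
The leverages lie in $[0,1]$ and sum to $m$. In QST, $H$ is a reweighted Fisher information matrix, and quantum theory limits its trace. The difficulty is to pass from $H$ to the volume. For $m=3$ and $H=I$, for instance, a regular tetrahedron, a regular triangular prism and a cube have the volumes $21.3$, $22.0$ and $22.6$, so there is little room for loss.

Let $\mu$ be the remainder in Stirling's formula,
\begin{align*}
x!=\sqrt{2\pi x}\,(x/e)^x\,e^{\mu(x)} \qquad (x>0 \text{ real}) \ ,
\end{align*}
and define, for $0\leq\tau<1$,
\begin{align*}
\chi(\tau)=(1-\tau)\Bigl[\mu(1)-\mu\Bigl(\frac1{1-\tau}\Bigr)\Bigr] \ , \qquad \chi(1)=0 \ .
\end{align*}
On the set $T=\{\boldsymbol\tau\in[0,1]^k:\sum_j\tau_j=m\}$ let
\begin{align}\label{eq_K}
K(\boldsymbol\tau)=\sup_{w\in\RR^k_{>0}}\Bigl[\sum_j\tau_j\log w_j-\log\det\sum_jw_ja_ja_j^{\mathsf T}\Bigr] \ .
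\end{align}
This Legendre transform, which may be infinite, is familiar from the theory of Brascamp-Lieb constants~\cite{Barthe}.

\begin{theorem}\label{thm_volume}
For all vectors $a_1,\dots,a_k$ that span $\RR^m$,
\begin{align*}
\log\vol P\geq m+\inf_{\boldsymbol\tau\in T}\Bigl[\frac12K(\boldsymbol\tau)+\sum_j\chi(\tau_j)\Bigr] \ .
\end{align*}
\end{theorem}

\begin{proof} See Appendix~\ref{appA}. \end{proof}

The bound becomes explicit when the leverages are controlled.

\begin{corollary}\label{cor_volume}
If $h_j\leq1-1/q$ for all $j$, where $q\geq2$ is an integer, then
\begin{align}\label{eq_cor}
\vol P\geq v_q^{\,m/(q-1)}\,(\det H)^{-1/2} \ .
\end{align}
Equality holds for products of regular simplices with $q$ facets each, centred at the origin. For $q=m+1$, the inequality holds without the condition on the leverages.
\end{corollary}

\begin{proof} See Appendix~\ref{appB}. \end{proof}

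For vectors that come in pairs $\pm a_j$, the case $q=2$ is Vaaler's theorem on sections of the cube~\cite{Vaaler}. This suffices for bases of a qubit, but confidence polytopes in general have no central symmetry. Without symmetry, the closest earlier estimate is due to Barvinok \& Rudelson~\cite{BarvinokRudelson}. For $\sum_ja_j=0$, it gives $e^m(\det H)^{-1/2}$ up to a loss of about $\sqrt{2\pi/e}\approx1.52$ for each of the $k-m$ excess facets, whereas~\eqref{eq_cor} has no such loss. If moreover $H=I$ and $k=m+2$, then $P$ is a central hyperplane section of a regular simplex. For these, the minimal volume was found asymptotically by Tang~\cite{Tang} and exactly by Ambrus \& G\'argy\'an~\cite{Ambrus}. Theorem~\ref{thm_mub} needs the dependence on the leverages. A bound whose extremal body is a single simplex would miss the optimum by the factor $v_d^{\,d+1}/v_{d^2}$, which grows exponentially with~$d$.

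The idea of the proof is to construct a probability density on $P$ that is small everywhere. We take independent exponential random variables, one for each facet, and rescale them onto $P$ by Birch's theorem on log-linear models~\cite{Birch}. Barvinok~\cite{Barvinok} used this kind of scaling for random matrices, in order to count contingency tables. We bound the resulting density by Ball's form~\cite{Ball} of the Brascamp-Lieb inequality~\cite{BrascampLieb}. That inequality normally gives upper bounds on volumes, but applied to the density it gives a lower bound.

\section{Comparison to Credibility Regions}\label{sec_bayes}

Wang, Scholz \& Renner assess their polytopes by computing how much posterior probability they carry under the Hilbert-Schmidt prior. Theorem~\ref{thm_mub} permits a complementary comparison of volumes.

For a complete set of MUB and uniform frequencies, the posterior is asymptotically normal with covariance matrix $\frac{d+1}{dn}I$. The smallest region of credibility $1-\eps$ is then a ball. Its squared radius is $\frac{d+1}{dn}$ times the $(1-\eps)$-quantile of the chi-squared distribution with $D$ degrees of freedom. If $V_b$ denotes its volume multiplied by $n^{D/2}$, then $V_b^{2/D}\to2\pi e$ as $d\to\infty$ with $\eps$ fixed. Since $v_d^{1/(d-1)}\to e$, we obtain
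\begin{align*}
\Bigl(\frac{V_{\mathrm{MUB}}}{V_b}\Bigr)^{2/D}=\Bigl(\frac e\pi+o(1)\Bigr)\log\frac{d^2}{\eps} \ .
\end{align*}
This is the factor by which the number of copies must grow if the polytope is to match that ball in volume. By Theorem~\ref{thm_mub}, no choice of measurements reduces it.

\section{Discussion}\label{sec_discussion}

The volume of the confidence polytope separates measurements that the Fisher information at the maximally mixed state cannot tell apart. It thereby characterises both MUB and SIC POVMs as solutions of an optimisation problem in which the number of outcomes is free. In a dimension where one of these structures does not exist, the corresponding inequality is strict for every scheme, and we do not determine the optimum.

The maximum over data in~\eqref{eq_V} is not driven by exotic outcomes. Our lower bounds use only the frequencies expected from the maximally mixed state. Actual data from this state fluctuate on a scale that does not depend on $\eps$, while the margins grow at least like $\sqrt{\log(1/\eps)}$. For given settings and fractions, the bounds therefore hold for typical data as well, up to a factor that tends to $1$ as $\eps\to0$. They also apply to adaptive procedures that assemble, one setting after another, one of finitely many possible schemes. Indeed, the expected frequencies steer such a procedure to a particular scheme, to which Theorem~\ref{thm_mub} applies.

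Our results are asymptotic in $n$, and they concern polytopes with one facet per outcome. Further facets can be obtained by grouping outcomes~\cite{WSR}. Theorem~\ref{thm_volume} still applies to these refined polytopes, but the trace of $H$ is then no longer limited in the same way. Which measurement is optimal in that case remains open.

\onecolumngrid
\appendix
\newpage
\section*{{\Large Appendices}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of the Volume Inequality}\label{appA}

We use two standard tools. The first is the Brascamp-Lieb inequality in the following form~\cite{BrascampLieb,Ball}. If $u_j\in\RR^r$ are unit vectors and $c_j>0$ satisfy $\sum_jc_ju_ju_j^{\mathsf T}=I$, then for all integrable $F_j\geq0$
\begin{align}\label{eq_BL}
\int_{\RR^r}\prod_jF_j(u_j\cdot y)^{c_j}\,dy\leq\prod_j\Bigl(\int_\RR F_j\Bigr)^{c_j} \ .
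\end{align}
The second is Binet's formula $\mu(x)=\int_0^\infty(\frac t2\coth\frac t2-1)\,t^{-2}e^{-xt}\,dt$. The function
\begin{align*}
\frac t2\coth\frac t2-1=\frac t2+\frac{t}{e^t-1}-1=\sum_{i\geq1}\frac{2t^2}{t^2+4\pi^2i^2}
\end{align*}
is at most $t/2$ and lies between $t^2/12-t^4/720$ and $t^2/12$. Hence
\begin{align}\label{eq_mu}
\mu''(x)\leq\frac1{2x^2} \qquad\text{and}\qquad \frac1{6x^3}-\frac1{30x^5}\leq\mu''(x)\leq\frac1{6x^3} \ .
\end{align}
Note also that $\mu(1)=1-\frac12\log2\pi$.

\medskip
\noindent{\it Proof of Theorem~\ref{thm_volume}.}
Since $0$ is an interior point of $P$, the volume is infinite if $P$ is unbounded. We may thus assume that $P$ is bounded, so that $r:=k-m\geq1$. Replacing every $a_j$ by $Ra_j$, with $R$ invertible, lowers both sides of the claim by $\log|\det R|$, so we may also assume $H=I$.

Let $A$ be the $k\times m$ matrix with rows $a_j$. Choose an $r\times k$ matrix $B$, with columns $b_j$, such that $(A\ \,B^{\mathsf T})$ is orthogonal. Writing $\ones=(1,\dots,1)$, the map $x\mapsto\ones-Ax$ is an isometry from the interior of $P$ onto
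\begin{align*}
Q=\Bigl\{s\in\RR^k_{>0}:\ \sum_js_jb_j=\sum_jb_j\Bigr\} \ .
\end{align*}
No $b_j$ vanishes, for otherwise $s_j$ would be unbounded on $Q$. For $s\in\RR^k_{>0}$ put $M(s)=\sum_js_jb_jb_j^{\mathsf T}$.

The argument has three steps. We construct a family of probability densities on $Q$, bound them pointwise, and then select a member of the family for which the bound is uniform.

\emph{Step 1.} The map $(s,\xi)\mapsto z$ defined by $z_j=s_je^{b_j\cdot\xi}$ is a bijection from $Q\times\RR^r$ onto $\RR^k_{>0}$. Indeed, for given $z$, the point with coordinates $z_je^{-b_j\cdot\xi}$ lies in $Q$ exactly when $\xi$ is a critical point of $\sum_j(z_je^{-b_j\cdot\xi}+b_j\cdot\xi)$. This function of $\xi$ is strictly convex and tends to infinity with $|\xi|$, so it has exactly one critical point. With $S=\mathrm{diag}(s)$, the Jacobian of the map is
\begin{align*}
\bigl|\det(A\ \,SB^{\mathsf T})\bigr|\prod_je^{b_j\cdot\xi}=\det M(s)\,\prod_je^{b_j\cdot\xi} \ ,
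\end{align*}
because multiplying $(A\ \,SB^{\mathsf T})$ from the left by the transpose of $(A\ \,B^{\mathsf T})$ gives a block triangular matrix with diagonal blocks $I$ and $M(s)$.

Now let the $z_j$ be independent exponential random variables with rates $\lambda_j>0$, to be chosen in Step~3. Using $\sum_jb_j=\sum_js_jb_j$, we find that the component $s\in Q$ has the probability density
\begin{align*}
\varphi(s)=\det M(s)\,\Bigl(\prod_j\lambda_j\Bigr)\int_{\RR^r}\prod_j\exp\bigl[s_j\,(b_j\cdot\xi-\lambda_je^{b_j\cdot\xi})\bigr]\,d\xi \ .
\end{align*}

\emph{Step 2.} Write $M=M(s)$ and define
\begin{align*}
\alpha_j=\frac1{b_j\cdot M^{-1}b_j} \ , \qquad c_j=c_j(s)=\frac{s_j}{\alpha_j} \ , \qquad u_j=\sqrt{\alpha_j}\,M^{-1/2}b_j \ .
\end{align*}
The $u_j$ are unit vectors and $\sum_jc_ju_ju_j^{\mathsf T}=I$. In particular, $c(s)$ belongs to $C=\{c\in[0,1]^k:\sum_jc_j=r\}$. The substitution $\xi=M^{-1/2}y$ turns the above integral into $(\det M)^{-1/2}$ times the left-hand side of~\eqref{eq_BL}, where
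\begin{align*}
F_j(t)=\exp\Bigl[\alpha_j\Bigl(\frac t{\sqrt{\alpha_j}}-\lambda_je^{t/\sqrt{\alpha_j}}\Bigr)\Bigr] \ , \qquad
\int_\RR F_j=\frac{\alpha_j!}{\sqrt{\alpha_j}\,(\alpha_j\lambda_j)^{\alpha_j}}=\sqrt{2\pi}\,e^{\mu(\alpha_j)}(e\lambda_j)^{-\alpha_j} \ .
\end{align*}
Since $c_j\alpha_j=s_j$, inequality~\eqref{eq_BL} yields, for all $s\in Q$,
\begin{align}\label{eq_density}
\log\varphi(s)\leq\frac r2\log2\pi-k-\sum_j(1+\log\lambda_j)(s_j-1)+\Xi(s) \ ,
\qquad \Xi(s):=\frac12\log\det M(s)+\sum_jc_j(s)\,\mu\Bigl(\frac{s_j}{c_j(s)}\Bigr) \ .
\end{align}

\emph{Step 3.} The rates enter~\eqref{eq_density} only through a linear function of $s-\ones$, whose coefficients are at our disposal. It therefore suffices to bound $\Xi$ by an affine function. For $c\in C$ let
\begin{align*}
K^\circ(c)=\sup_{s\in\RR^k_{>0}}\Bigl[\sum_jc_j\log s_j-\log\det M(s)\Bigr] \ .
\end{align*}
Taking $s=\ones$ shows that $K^\circ\geq0$. We need three further properties.

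First, Jacobi's identity for complementary minors, applied to $S$ in the orthonormal basis $(A\ \,B^{\mathsf T})$, reads $\det M(s)=\det S\,\det(A^{\mathsf T}S^{-1}A)$. Substituting $w_j=1/s_j$ gives
\begin{align}\label{eq_dual}
K^\circ(c)=K(\ones-c) \ .
\end{align}
Second, by the Cauchy-Binet formula $\det M(s)$ is a polynomial in $s$ with non-negative coefficients. Its logarithm is thus convex in the variables $\log s_j$, and its gradient in these variables is $c(s)$. Consequently
\begin{align}\label{eq_attained}
K^\circ(c(s))=\sum_jc_j(s)\log s_j-\log\det M(s) \qquad\text{for all } s\in\RR^k_{>0} \ .
\end{align}
Third, $-\log\det M=\sup_{W}[\log\det W-\tr(WM)+r]$, where $W$ ranges over positive definite matrices. Inserting this into the definition of $K^\circ$ and maximising over each $s_j$, we obtain
\begin{align}\label{eq_concave}
\sum_jc_j\log c_j-K^\circ(c)=\inf_{W}\Bigl[\sum_jc_j\log(b_j\cdot Wb_j)-\log\det W\Bigr] \ .
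\end{align}
Being an infimum of affine functions, this expression is concave on $C$.

By~\eqref{eq_mu}, the function $G(x)=\frac12\log x+\mu(x)$ is concave, so $c\,G(s/c)$ is jointly concave in the scalars $s$ and $c$. We extend it continuously by $0$ at $c=0$. Together with~\eqref{eq_concave}, this shows that
\begin{align*}
\Theta(s,c):=\sum_jc_j\,G\Bigl(\frac{s_j}{c_j}\Bigr)+\frac12\Bigl[\sum_jc_j\log c_j-K^\circ(c)\Bigr]
=\sum_jc_j\Bigl[\frac12\log s_j+\mu\Bigl(\frac{s_j}{c_j}\Bigr)\Bigr]-\frac12K^\circ(c)
\end{align*}
is jointly concave on $\RR^k_{>0}\times C$. Hence $\bar\Theta(s)=\sup_{c\in C}\Theta(s,c)$ is concave on $\RR^k_{>0}$. By~\eqref{eq_attained} we have $\bar\Theta(s)\geq\Theta(s,c(s))=\Xi(s)$, and $\bar\Theta(s)<\infty$ because $K^\circ\geq0$ and $C$ is compact. A finite concave function on an open set has a supergradient at every point, so there is $\beta\in\RR^k$ with
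\begin{align*}
\Xi(s)\leq\bar\Theta(\ones)+\sum_j\beta_j(s_j-1) \qquad\text{for all } s\in\RR^k_{>0} \ .
\end{align*}

We now choose $\lambda_j=e^{\beta_j-1}$. Then~\eqref{eq_density} gives $\log\varphi\leq\frac r2\log2\pi-k+\bar\Theta(\ones)$ everywhere on $Q$. As $\varphi$ integrates to $1$,
\begin{align*}
\log\vol P\geq k-\frac r2\log2\pi-\bar\Theta(\ones) \ .
\end{align*}
Finally, by~\eqref{eq_dual} and the definition of $\chi$,
\begin{align*}
\bar\Theta(\ones)=r\mu(1)-\inf_{\boldsymbol\tau\in T}\Bigl[\frac12K(\boldsymbol\tau)+\sum_j\chi(\tau_j)\Bigr] \ .
\end{align*}
The claim follows, since $k-\frac r2\log2\pi-r\mu(1)=k-r=m$.
\qed

\subsection{Bounds in Terms of Leverages}\label{appB}

The next lemma estimates the infimum in Theorem~\ref{thm_volume}. It uses only part of the term $\frac12K$, and it tolerates leverages above the threshold. Both features are needed for Theorem~\ref{thm_mub}.

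\begin{lemma}\label{lem_leverage}
Suppose that $P$ is bounded and $H=I$. Let $q\geq2$ be an integer and $h_*=1-1/q$. Then, for all $\boldsymbol\tau\in T$,
\begin{align*}
m+\frac38K(\boldsymbol\tau)+\sum_j\chi(\tau_j)+\frac38\sum_j\tau_j\,(h_j-h_*)_+\geq\frac m{q-1}\log v_q \ ,
\end{align*}
where $y_+=\max(y,0)$.
\end{lemma}

\begin{proof}
Put $\kappa(x,y)=x\log(x/y)-x+y$. Then $\kappa(x,y)=\int_y^x\frac{x-u}u\,du\geq(x-y)^2/(2\max(x,y))$, where both sides are read as $0$ if $x=y=0$. The inequality $\log\det X\leq\tr(X-I)$ gives $\log\det\sum_jw_ja_ja_j^{\mathsf T}\leq\sum_jh_j(w_j-1)$. Maximising over each $w_j$ in~\eqref{eq_K}, we get $K(\boldsymbol\tau)\geq\sum_j\kappa(\tau_j,h_j)$. The same argument for $K^\circ$, together with~\eqref{eq_dual} and $|b_j|^2=1-h_j$, gives $K(\boldsymbol\tau)\geq\sum_j\kappa(1-\tau_j,1-h_j)$. We combine these two bounds with the weights $\frac5{24}$ and $\frac16$. With $x_j=h_j-\tau_j$, this yields
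\begin{align*}
\frac38K(\boldsymbol\tau)\geq\sum_j\Bigl[\frac{5x_j^2}{48\max(h_j,\tau_j)}+\frac{x_j^2}{12}\Bigr] \ .
\end{align*}

Let $\zeta(\tau)=\chi(\tau)-\tau\chi(h_*)/h_*$, which vanishes at $0$ and at $h_*$. With $\alpha=1/(1-\tau)\geq1$ we have $\zeta''(\tau)=-\alpha^3\mu''(\alpha)$, so~\eqref{eq_mu} implies
\begin{align*}
-\frac16\leq\zeta''\leq-\frac2{15} \ .
\end{align*}
Put $\theta=-\zeta'(h_*)$. Taylor's formula gives $0=\zeta(0)\geq\theta h_*-h_*^2/12$, that is, $\theta\leq h_*/12$.

From $\log v_q=q-1+\mu(1)-\mu(q)$ we get $1+\chi(h_*)/h_*=(\log v_q)/(q-1)$. Since $\sum_j\tau_j=m$ and $\sum_jx_j=0$, it therefore suffices to show that
\begin{align*}
\Delta:=\frac{5x^2}{48\max(h,\tau)}+\frac{x^2}{12}+\zeta(\tau)-\theta x+\frac38\tau\,(h-h_*)_+\geq0
\end{align*}
for all $h,\tau\in[0,1]$, where $x=h-\tau$.

Suppose first that $y:=h_*-h\geq0$. The bounds on $\zeta''$ give $\zeta(h)\geq hy/15$ and $\zeta'(h)=-\theta+\eta$ with $0\leq\eta\leq y/6$. Moreover, $\zeta(\tau)\geq\zeta(h)-\zeta'(h)x-x^2/12$. Hence
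\begin{align*}
\Delta\geq\frac{5x^2}{48\max(h,\tau)}+\frac{hy}{15}-\eta x \ .
\end{align*}
For $x\leq0$ this is non-negative. For $x>0$ the maximum equals $h$, and by the arithmetic-geometric mean inequality the first two terms add up to at least $x\sqrt y/6\geq xy/6\geq\eta x$.

Suppose now that $y:=h-h_*>0$. Then $\tau=h_*+y-x$, so $\zeta(\tau)\geq-\theta(y-x)-(y-x)^2/12$. Using $\theta+y/12\leq h/12$ and $x\leq h$, we conclude that
\begin{align*}
\Delta\geq y\Bigl[-\theta-\frac y{12}+\frac x6+\frac38(h-x)\Bigr]\geq y\,\frac{7h-5x}{24}\geq0 \ .
\end{align*}
\end{proof}

Linear relations among the $a_j$ limit the leverages. The number $1-h_j$ is the $j$th diagonal entry of the orthogonal projector onto $\{\gamma\in\RR^k:\sum_i\gamma_ia_i=0\}$. Hence, for $\gamma\neq0$,
\begin{align}\label{eq_relation}
\sum_i\gamma_ia_i=0 \qquad\Longrightarrow\qquad 1-h_j\geq\frac{\gamma_j^2}{\sum_i\gamma_i^2} \ .
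\end{align}

\noindent{\it Proof of Corollary~\ref{cor_volume}.}
As before, we may assume that $P$ is bounded and $H=I$. Then $K\geq0$, so~\eqref{eq_cor} follows from Theorem~\ref{thm_volume} and Lemma~\ref{lem_leverage}. A centred regular simplex with $q$ facets and $H=I$ has leverages $1-1/q$ and is isometric to $\{s\in\RR^q_{\geq0}:\sum_is_i=q\}$. It thus attains equality, and so do products of such simplices.

For the last claim, let $y$ be an interior point of $P$. The translate $P-y$ is described by the vectors $a_j/(1-a_j\cdot y)$, and we denote the corresponding matrix by $H(y)$. The denominators are bounded above on $P$, so $\det H(y)\to\infty$ as $y$ approaches the boundary. Hence $\det H(y)$ has a minimiser, known as the volumetric centre~\cite{Vaidya}. Moving the origin there leaves the volume unchanged and can only increase the right-hand side of~\eqref{eq_cor}. After this move, the vanishing of the gradient of $\log\det H(y)$ reads $\sum_jh_ja_j=0$. If $h$ is the largest leverage, then $\sum_jh_j^2\leq mh$, and~\eqref{eq_relation} gives $1-h\geq h/m$. So $h\leq1-1/(m+1)$, and the first part applies.
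\qed

\subsection{Proofs of the Optimality Theorems}\label{appC}

We identify the traceless Hermitian operators, equipped with the Hilbert-Schmidt inner product, with $\RR^D$. Given a scheme, we define for $j\in J_\ell$
\begin{align}\label{eq_a}
p_j=\frac{\tr E_j}d\in(0,1) \ , \qquad E_j^0=E_j-p_jI \ , \qquad t_j=\sqrt{2\log(1/\eps_j)} \ , \qquad a_j=\frac{\sqrt{\nu_\ell}\;E_j^0}{t_j\sqrt{p_j(1-p_j)}} \ .
\end{align}
Within each setting, the $p_j$ sum to $1$ and the $E_j^0$ sum to $0$. From now on, $P$, $H$ and $K$ refer to these vectors $a_j$. If setting $\ell$ is an orthonormal basis, then $\Pi_\ell=\sum_{j\in J_\ell}E_j^0(E_j^0)^{\mathsf T}$, with $E_j^0$ regarded as a column vector in $\RR^D$, is the orthogonal projector onto the $(d-1)$-dimensional space of traceless operators that are diagonal in this basis. Two bases are mutually unbiased exactly when these spaces are orthogonal.

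\begin{lemma}\label{lem_limit}
Every scheme satisfies $V\geq\vol P$. The schemes named in Theorems~\ref{thm_mub} and~\ref{thm_sic} satisfy $V=V_{\mathrm{MUB}}$ and $V=V_{\mathrm{SIC}}$, respectively.
\end{lemma}

\begin{proof}
For $f_j<1$, the equation that defines $\delta_j$ can be written as
\begin{align}\label{eq_margin}
\int_0^{\delta_j}\frac{u\,du}{(f_j+u)(1-f_j-u)}=\frac{t_j^2}{2n_\ell} \ .
\end{align}
Choose data with $f_j=p_j+O(1/n)$. Then $\sqrt n\,\delta_j\to t_j\sqrt{p_j(1-p_j)/\nu_\ell}$. For every interior point $X$ of $P$, the operator $I/d+X/\sqrt n$ therefore lies in $\Gamma(\mathbf f)$ for all large $n$. Fatou's lemma gives $V\geq\vol P$.

For the two named schemes, $\RR^D$ is an orthogonal sum of subspaces, one for each setting. For any data, the inequalities of setting $\ell$ cut a regular simplex out of the corresponding subspace. Its edge length is a fixed multiple of $\sum_{j\in J_\ell}(f_j+\delta_j-p_j)=\sum_{j\in J_\ell}\delta_j$. The denominator in~\eqref{eq_margin} is at most $f_j(1-f_j)+\delta_j$, which implies
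\begin{align*}
\delta_j\leq t\sqrt{f_j(1-f_j)/n_\ell}+t^2/n_\ell \ ,
\end{align*}
where $t$ is the common value of the $t_j$. By concavity, the sum of the right-hand sides over $J_\ell$ is largest for the uniform frequencies $f_j=p_j$. Hence $V=\vol P$.

For MUB we have $a_j=dE_j^0/(t\sqrt D)$, and so $H=d^2I/(Dt^2)$. For a SIC POVM, the $d^2$ vectors $a_j$ form a regular simplex with $|a_j|^2=d/((d+1)t^2)$, and so $H=d^3I/((d+1)Dt^2)$. The stated values now follow from the equality case of Corollary~\ref{cor_volume}, with $q=d$ and $q=d^2$, respectively.
\end{proof}

\begin{remark}
If a complete set of MUB is merged into one POVM with equal weights and equal $\eps_j$, the same argument bounds the sum of the edge lengths of the $d+1$ simplices, and hence their product. Again $V=\vol P$, so that $(V/V_{\mathrm{MUB}})^{2/D}=(1-\frac1{d(d+1)})/(1-\frac1d)$. This gives the last row of Table~\ref{tab_copies}.
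\end{remark}

The following lemma deals with the division of the error probability.

\begin{lemma}\label{lem_split}
Let $\alpha>0$, $N\geq1$ and $\eps\leq e^{-1-\alpha}$. If $\omega_1,\dots,\omega_k\in[0,1]$ satisfy $\sum_j\omega_j\leq N$, then
\begin{align*}
\frac1N\sum_j\omega_j\,t_j^{-2\alpha}\leq\Bigl(2\log\frac N\eps\Bigr)^{-\alpha} \ .
\end{align*}
Equality implies that $k=N$, and that $\omega_j=1$ and $\eps_j=\eps/N$ for all $j$.
\end{lemma}

\begin{proof}
The function $\psi(x)=(2\log(1/x))^{-\alpha}$, with $\psi(0)=0$, is strictly increasing and strictly concave on $[0,e^{-1-\alpha}]$. Apply Jensen's inequality with weight $\omega_j/N$ at the point $\eps_j$ and the remaining weight at $0$. The left-hand side is then at most $\psi(\sum_j\omega_j\eps_j/N)\leq\psi(\eps/N)$. Equality in the last step forces all $\omega_j=1$. Equality in Jensen's inequality then forces the $\eps_j$ to coincide and the weight at $0$ to vanish.
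\end{proof}

If the $a_j$ do not span $\RR^D$, then $V=\vol P=\infty$. We therefore assume that they do. Since they satisfy a linear relation with strictly positive coefficients, $P$ is then bounded, and it remains so when the $a_j$ are rescaled by positive factors.

\medskip
\noindent{\it Proof of Theorem~\ref{thm_mub}.}
We first introduce reference vectors that do not depend on the $\eps_j$, and record the two constraints that quantum theory places on them. Let
\begin{align*}
\bar p_j=\min(p_j,1/d) \ , \qquad \gamma_j=\sqrt{\frac{p_j(1-p_j)}{1-\bar p_j}}\leq\sqrt{p_j} \ , \qquad \hat a_j=\frac{\sqrt{\nu_\ell}\,E_j^0}{\gamma_j} \ , \qquad \hat H=\sum_j\hat a_j\hat a_j^{\mathsf T} \ .
\end{align*}
In this proof, $h_j$ denotes the leverages of the vectors $\hat a_j$.

The first constraint is a variant of the Gill-Massar bound~\cite{GillMassar}. We have $|E_j^0|^2=\tr E_j^2-dp_j^2$. If $p_j\leq1/d$, then $\tr E_j^2\leq(\tr E_j)^2$ gives $|\hat a_j|^2\leq\nu_\ell\,d(d-1)p_j$. If $p_j\geq1/d$, then $\tr E_j^2\leq\tr E_j$ gives $|\hat a_j|^2\leq\nu_\ell(d-1)\leq\nu_\ell\,d(d-1)p_j$, with equality throughout only if $E_j$ is a rank-one projector. Summing over $j$, we obtain
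\begin{align}\label{eq_det}
(\det\hat H)^{1/D}\leq\frac{\tr\hat H}D\leq\frac{d(d-1)}D=\frac d{d+1} \ .
\end{align}
The second constraint is the normalisation of each POVM, which reads $\sum_{i\in J_\ell}\gamma_i\hat a_i=0$. By~\eqref{eq_relation} and $\gamma_i^2\leq p_i$,
\begin{align*}
1-h_j\geq\frac{\gamma_j^2}{\gamma_j^2+1-p_j}=\frac{p_j}{p_j+1-\bar p_j}\geq\bar p_j \ .
\end{align*}
Put $h_*=1-1/d$ and $g_j=(1-\bar p_j)/h_*$. Then $g_j\geq\max(1,h_j/h_*)$, and hence
\begin{align}\label{eq_g}
\log g_j\geq(h_j-h_*)_+ \ .
\end{align}
Moreover, the numbers $\omega_j=h_j/(g_jh_*)$ lie in $[0,1]$, and their sum is at most $N:=D/h_*=d(d+1)$.

Next, let $\hat K$ be the function~\eqref{eq_K} for the normalised vectors $e_j=\hat H^{-1/2}\hat a_j$, which satisfy $|e_j|^2=h_j$. Since $a_j=\hat a_j/(t_j\sqrt{g_jh_*})$, rescaling the variables $w_j$ in~\eqref{eq_K} gives
\begin{align*}
K(\boldsymbol\tau)=\hat K(\boldsymbol\tau)-\log\det\hat H+\sum_j\tau_j\log(h_*g_jt_j^2) \ .
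\end{align*}
The quantity minimised in Theorem~\ref{thm_volume} can therefore be split as
\begin{align*}
D+\frac12K(\boldsymbol\tau)+\sum_j\chi(\tau_j)
&=\Bigl[D+\frac38\hat K(\boldsymbol\tau)+\sum_j\chi(\tau_j)+\frac38\sum_j\tau_j\log g_j\Bigr]\\
&\quad+\frac18\Bigl[\hat K(\boldsymbol\tau)+\sum_j\tau_j\log(g_jt_j^8)\Bigr]+\frac D2\log h_*-\frac12\log\det\hat H \ .
\end{align*}
By~\eqref{eq_g} and Lemma~\ref{lem_leverage} with $q=d$, the first bracket is at least $(d+1)\log v_d$. Choosing $w_j=1/(g_jt_j^8)$ in the definition of $\hat K$, and bounding a determinant by the trace as in~\eqref{eq_det}, we see that the second bracket is at least
\begin{align*}
-\log\det\sum_j\frac{e_je_j^{\mathsf T}}{g_jt_j^8}\geq-D\log\Bigl(\frac1D\sum_j\frac{h_j}{g_jt_j^8}\Bigr)=-D\log\Bigl(\frac1N\sum_j\omega_jt_j^{-8}\Bigr) \ .
\end{align*}
Neither bound depends on $\boldsymbol\tau$. Lemma~\ref{lem_limit} and Theorem~\ref{thm_volume} thus yield
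\begin{align*}
V\geq v_d^{\,d+1}\,h_*^{D/2}\,(\det\hat H)^{-1/2}\Bigl(\frac1N\sum_j\omega_jt_j^{-8}\Bigr)^{-D/8}
\geq v_d^{\,d+1}\Bigl(\frac{d-1}d\cdot\frac{d+1}d\cdot2\log\frac N\eps\Bigr)^{D/2}=V_{\mathrm{MUB}} \ ,
\end{align*}
where we used~\eqref{eq_det} and Lemma~\ref{lem_split} with $\alpha=4$.

Suppose finally that $V=V_{\mathrm{MUB}}$. Then equality holds in Lemma~\ref{lem_split} and in~\eqref{eq_det}. The former gives $k=N$, equal $\eps_j$, and $\omega_j=1$ for all $j$. Hence $\sum_jg_j=\sum_jh_j/h_*=k$, so all $g_j=1$, which means that $p_j\geq1/d$. Equality in the trace bound now forces every $E_j$ to be a rank-one projector. The settings are thus $k/d=d+1$ orthonormal bases, and $\hat H=d\sum_\ell\nu_\ell\Pi_\ell$. Equality in~\eqref{eq_det} also gives $\hat H=\frac d{d+1}I$, so
\begin{align*}
\sum_\ell(d+1)\nu_\ell\,\Pi_\ell=I \ .
\end{align*}
Take an orthonormal basis of the range of each $\Pi_\ell$, multiply it by $\sqrt{(d+1)\nu_\ell}$, and use the resulting $(d+1)(d-1)=D$ vectors as the columns of a square matrix $U$. Then $UU^{\mathsf T}=I$, and hence $U^{\mathsf T}U=I$. It follows that $\nu_\ell=1/(d+1)$ and that the ranges are mutually orthogonal, so the bases are mutually unbiased. The converse is part of Lemma~\ref{lem_limit}.
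\qed

\medskip
\noindent{\it Proof of Theorem~\ref{thm_sic}.}
Here we take the reference vectors $\hat a_j=E_j^0/\sqrt{p_j}$, with matrix $\hat H$ and leverages $h_j$. The bound $\tr E_j^2\leq(\tr E_j)^2$ gives $|\hat a_j|^2\leq d(d-1)p_j$, with equality exactly when $E_j$ has rank one. So~\eqref{eq_det} holds again. The relation $\sum_j\sqrt{p_j}\,\hat a_j=0$ and~\eqref{eq_relation} give $h_j\leq1-p_j$. The numbers $\omega_j=h_j/(1-p_j)$ therefore lie in $[0,1]$, and
\begin{align*}
\sum_j\omega_j=D+\sum_j\omega_jp_j\leq d^2 \ .
\end{align*}
Since $a_j=\hat a_j/(t_j\sqrt{1-p_j})$, the trace of $\hat H^{-1/2}H\hat H^{-1/2}$ is $\sum_j\omega_jt_j^{-2}$. By~\eqref{eq_det} and Lemma~\ref{lem_split} with $\alpha=1$ and $N=d^2$,
\begin{align*}
(\det H)^{1/D}\leq(\det\hat H)^{1/D}\,\frac1D\sum_j\omega_jt_j^{-2}\leq\frac d{d+1}\cdot\frac{d^2}{2D\log(d^2/\eps)} \ .
\end{align*}
Lemma~\ref{lem_limit} and the last claim of Corollary~\ref{cor_volume} now give $V\geq v_{d^2}(\det H)^{-1/2}\geq V_{\mathrm{SIC}}$.

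If $V=V_{\mathrm{SIC}}$, then Lemma~\ref{lem_split} gives $k=d^2$, equal $\eps_j$, and $h_j=1-p_j$. Equality in~\eqref{eq_det} shows that all $E_j$ have rank one and that $\hat H=\frac d{d+1}I$, whence $h_j=Dp_j$. Thus $p_j=1/d^2$. The Gram matrix of the vectors $\hat H^{-1/2}\hat a_j$ is a projector of rank $d^2-1$ that annihilates $\ones$, so its off-diagonal entries coincide. The overlaps $\tr(E_iE_j)$ with $i\neq j$ are therefore all equal, and $\sum_iE_i=I$ fixes their value as $1/(d^2(d+1))$. Hence the setting is a SIC POVM. The converse is part of Lemma~\ref{lem_limit}.
\qed

\end{document}
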